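\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Ensembles Are Optimal: The Exact Cost of Boosting a Single Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine how much accuracy boosting can guarantee with a given
  number of parameters. Suppose that the weak learner has edge $\gamma$
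  and outputs halfspaces, or suitable deep networks, with $p$
  parameters. Let the final predictor be any model with $\lambda p$ real
  parameters, found by any method. We prove that as $p$ grows, the best
  achievable worst-case error tends to the error of a majority vote
  among $\lfloor\lambda\rfloor$ independent voters of edge $\gamma$.
  Thus no single network uses its parameters better than a
  boost-by-majority ensemble, and with $\lambda<3$ no improvement over
  the weak learner can be guaranteed. We also show that SelfieBoost can
  get stuck on linearly separable data, however overparameterized the
  network is.
\end{abstract}

\section{Introduction}

Boosting turns a learner with error $1/2-\gamma$ into one with error
$\epsilon$ by voting over $O(\log(1/\epsilon)/\gamma^2)$ of its
hypotheses \cite{Schapire90,Freund95,FreundSc97}. When each hypothesis is
a large neural network, the vote is expensive to store and to evaluate.
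One would like a single network, not much larger than one voter, with the
accuracy of the whole ensemble. This is also a main goal of model
compression and distillation \cite{Bucilua06,Hinton15}.

The SelfieBoost algorithm of Shalev-Shwartz \cite{SelfieBoost} pursues
this goal directly. It keeps one network and replaces it, at each round,
by a nearby network that has an edge on the reweighted examples. Such a
step is shown to exist if the network may grow by the size of the target,
and a closing remark suggests that an overparameterized network will not
have to grow at all. This leaves a basic question. Is the growth of the
predictor an artifact of voting, or is it the true cost of boosting?

Known lower bounds do not answer it. Bounds on the number of weak
hypotheses \cite{Freund95,AlonGoHaMo21} say nothing about a booster that
merges its networks, shares their weights, or trains a new architecture.
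Shattering arguments give a blow-up of $1/\gamma^2$ for specially designed
base classes, but they can never give more, however small $\epsilon$ is
\cite{AlonGoHaMo21,CunhaLaZo26}. For Boolean circuits, Blanc et al.\
\cite{BlancHaKoTa24} and Kumar \cite{Kumar25} proved that a blow-up of
$\Omega(1/\gamma^2)$ is necessary. Their bounds do not grow with
$1/\epsilon$, they lose constant factors, and they rest on counting
circuits rather than real parameters. Finally, Bourneuf, Kiladjian and
Thomass\'e \cite{BourneufKiTh26}, answering a question of
\cite{AlonHaHoMo21}, used Ramsey theory to show that large-margin
halfspaces cannot be represented by classes of bounded VC dimension. That
result does not give a trade-off between size and accuracy.

In this paper we find the trade-off, including the constant. Let
$B_r(\gamma)$ be the probability that a majority of $r$ independent votes
is wrong, when each vote is right with probability $1/2+\gamma$ and ties
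are broken by a fair coin. We show that with $\lambda$ times the
parameters of the weak learner, the optimal worst-case error tends to
\[
B_{\lfloor\lambda\rfloor}(\gamma) ~.
\]
This value is attained by Freund's boost-by-majority algorithm
\cite{Freund95}. Our contribution is the lower bound. It holds for final
models of any depth, with unbounded real weights and arbitrary weight
sharing. It concerns what the model can represent, so it applies to every
training procedure. The optimal error is a step function of $\lambda$ that
drops only at odd integers. In particular it equals $1/2-\gamma$ for all
$1\le\lambda<3$, so Schapire's majority of three \cite{Schapire90} is the
cheapest way to guarantee any improvement. For small $\epsilon$ we obtain
that the full factor $\log(1/\epsilon)/\gamma^2$ is necessary.

We prove two further results. Even when a small network fits the data
perfectly, a step of SelfieBoost may require growth by essentially the
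whole size of that network. And on Boolean inputs, the same step function
governs the number of bits in the predictor.

The main tool is a lifting lemma. Given any model with $R$ parameters, it
constructs many weak hypotheses with $K$ free parameters each, and data on
most of which the model can depend on only $\lfloor R/K\rfloor$ of their
votes. Lifting a lower bound for juntas to a lower bound on size is the
strategy of \cite{BlancHaKoTa24}, although our proof is different. Ramsey
theory was applied to the learning of thresholds in \cite{AlonLiMaMo19},
and our counting step is a finite form of the model-theoretic fact that VC
density bounds dp-rank \cite{ADHMS16,KaplanOnUs13}. The new ingredient is
a family of arbitrarily many grids, all cut in the middle by the same
hypotheses, in which \emph{every} $K$ grids are jointly homogeneous. This
is what produces the integer part.

\section{The HardSample Construction}

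A training set $S$ is a finitely supported distribution on
$X\times\{\pm1\}$, and $\err_S(g)=\Pr_{(x,y)\sim S}[y\,g(x)\le0]$. Weights
can be approximated arbitrarily well by repeating examples, so they are
only a convenience. We call $S$ \emph{$\gamma$-weakly learnable} by a base
class $\cH\subseteq\{\pm1\}^X$ if for every distribution on the support of
$S$, some $h\in\cH$ has error at most $1/2-\gamma$.

We count parameters in a way that does not refer to an architecture. A
class $\cG$ of functions from $X$ to a finite set has \emph{capacity}
$R\ge0$ if there is a constant $C$ such that $\cG$ has at most $Cm^R$
restrictions to any set of $m\ge1$ points. (The infimum of such $R$ is
known as the VC density.) A class $\cF$ of real-valued functions has
capacity $R$ if the class of maps $(x,t)\mapsto1[g(x)\ge t]$, $g\in\cF$,
does. By Sauer's lemma, a class of VC dimension $R$ has capacity $R$. So
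does every family with $R$ real parameters that is definable in an
o-minimal structure \cite{JohnsonLa10,ADHMS16}. By Wilkie's theorem
\cite{Wilkie96}, this covers every model computed from its input and $R$
parameters by a fixed finite number of arithmetic operations, comparisons,
exponentials and logarithms. ReLU and sigmoid networks, convolutions,
attention and mixtures of experts are all included. Depth and fixed
weights affect only $C$, and so does a choice among finitely many
architectures.

The quantity we study is
\[
\cE(\cH,\gamma,R) ~=~ \inf_{\cG}~\sup_{S}~\min_{g\in\cG}~\err_S(g) ~,
\]
where $\cG\subseteq\{\pm1\}^X$ ranges over nonempty classes of capacity
$R$, and $S$ ranges over training sets that are $\gamma$-weakly learnable
by $\cH$.

We next describe the weak hypotheses. Let $\phi(a;w)\in\reals$ be any
architecture, with input $a\in A$ and weights $w\in\reals^s$. We give it
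$N$ further inputs, wired directly to the output neuron. That is,
$X=A\times\reals^N$ and
\begin{equation}\label{eqn:base}
\cH=\left\{(a,z)\mapsto\sign\big(\inner{u,z}-\phi(a;w)\big) ~:~
u\in\reals^N,~w\in\reals^s\right\} .
\end{equation}
This class has $p=s+N$ parameters, and $N$ may be negligible compared with
$s$. For $1\le K\le M$, we call inputs $a_1,\ldots,a_M$
\emph{$K$-independent} if, at some $w_0$, all the functions
$\phi(a_i;\cdot)$ are differentiable and any $K$ of their gradients are
linearly independent. We say that $\phi$ has \emph{rank} $K$ if such
inputs exist for $M=K$, and \emph{uniform rank} $K$ if they exist for
every $M\ge K$. Here are the main examples.

\begin{itemize}
\item If $A=\reals^n$ and $\phi$ is analytic, then rank $K$ implies
  uniform rank $K$. Indeed, the Gram determinant of $K$ gradients at $w_0$
  is a nonzero analytic function of the $K$ inputs, so almost every
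  $M$-tuple is $K$-independent.
\item In particular, $\phi(a;w)=\inner{w,a}$ has uniform rank $s$. In this
  case $\cH$ is exactly the class of homogeneous halfspaces in $\reals^p$,
  however we split $p$ as $s+N$.
\item A fully connected $\tanh$ network of any depth has uniform rank $s$.
  On a nonempty open set of weights, the function computed determines the
  weights up to finitely many symmetries \cite{Fefferman94}. Suppose that
  the largest rank on this set were $K<s$, attained at $w_0$ by
  $a_1,\ldots,a_K$. Near $w_0$ every gradient would lie in the span of
  these $K$ gradients. The function would then be unchanged along the
  $(s-K)$-dimensional level set of $w\mapsto(\phi(a_i;w))_{i\le K}$, which
  is impossible.
\item A ReLU network on $\reals^n$ with one hidden layer of $k$ neurons has
  $s=k(n+2)$ and rank $k(n+1)$. Take output weights $1$ and distinct
  hyperplanes. A combination of the first-layer partial derivatives is a
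  sum of $k$ affine functions, each switched on across its own hyperplane,
  and it vanishes only if all of them do.
\end{itemize}

The hard training set is built from hypotheses $h_1,\ldots,h_N\in\cH$ and
a collection of \emph{cubes}, indexed by pairs $(\omega,i)$. A cube
contains one point $x(\omega,i,v)$ for each vector of votes
$v\in\{\pm1\}^N$, and $h_j$ takes the value $v_j$ at that point.
Lemma~\ref{lem:lift} below places the cubes so that no member of $\cG$ can
use many of the votes. We then make the votes noisy copies of the label.

\begin{center}
\fbox{\begin{minipage}{0.82\linewidth}
\begin{center}\textbf{\texttt{HardSample}}\end{center}
\textbf{Parameters:} a class $\cG$, edges $\gamma<\gamma'<\tfrac12$,
tolerance $\eta>0$, and $K$-independent inputs $a_1,\ldots,a_M$ \\
\textbf{Initialization:} take $h_1,\ldots,h_N$, $\Omega$ and the points
$x(\omega,i,v)$ from Lemma~\ref{lem:lift} \\
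draw $\omega\in\Omega$, $i\in[M]$ and $y\in\{\pm1\}$ uniformly and
independently \\
\textbf{repeat} \\
\hspace*{1.5em} draw independent $\xi_1,\ldots,\xi_N\in\{\pm1\}$ with
$\Pr[\xi_j=1]=\tfrac12+\gamma'$ \\
\textbf{until} $\sum_j\xi_j\ge2\gamma N$ \\
\textbf{output} the example $(x(\omega,i,y\xi),\,y)$
\end{minipage}}
\end{center}

The training set $S$ is the distribution of the output.

\section{Analysis}

We begin with some elementary facts about $B_r(\gamma)$. It is the least
error of any rule that predicts a uniform label from $r$ conditionally
independent votes of edge $\gamma$, so it is non-increasing in $r$. We
have $B_0=1/2$ and $B_1=1/2-\gamma$. Also $B_{2k}=B_{2k-1}$, because
breaking a tie at random is the same as discarding a random vote. Two
additional votes change the outcome only when the margin is $\pm1$, which
gives
\[
B_{2k-1}(\gamma)-B_{2k+1}(\gamma)
=2\gamma\binom{2k-1}{k}\left(\tfrac14-\gamma^2\right)^k .
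\]
This is decreasing in $k$ and smaller than $2\gamma$. For real $t\ge0$,
let $\bar B_t(\gamma)$ be the piecewise linear interpolation of
$B_r(\gamma)$ at $r=0,1,3,5,\ldots$. It follows that $\bar B_t$ is convex
and non-increasing in $t$, and that $\bar B_r\le B_r$ for every integer
$r\ge 0$.

Our first theorem bounds $\cE$ from both sides. Part (c) is due to Freund
\cite{Freund95}, and we include its short proof for completeness.

\begin{theorem}\label{thm:main}
Let $\cH$ be as in \eqref{eqn:base}, let $0<\gamma<\gamma'<1/2$, and let
$R\ge0$.
\begin{enumerate}
\item[(a)] If $\phi$ has uniform rank $K$, then
$\cE(\cH,\gamma,R)\ge B_{\lfloor R/K\rfloor}(\gamma')-e^{-2N(\gamma'-\gamma)^2}$.
\item[(b)] If $\phi$ has rank $K$, then
$\cE(\cH,\gamma,R)\ge\bar B_{R/K}(\gamma')-e^{-2N(\gamma'-\gamma)^2}$.
\item[(c)] If $\cH$ has capacity $p$, $T$ is odd, and $R\ge Tp$, then
$\cE(\cH,\gamma,R)\le B_T(\gamma)$.
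\end{enumerate}
\end{theorem}

The lower bounds rest on the following lemma, which we prove after
deriving its consequences. For a function $\psi$ on $\{\pm1\}^N$, let
$\rel(\psi)$ be the number of coordinates on which $\psi$ depends.

\begin{lemma}[Lifting]\label{lem:lift}
Let $a_1,\ldots,a_M$ be $K$-independent, let $Y$ be finite, let
$\cG\subseteq Y^X$ have capacity $R$, and let $\eta\in(0,1)$. There are
$h_1,\ldots,h_N\in\cH$, a finite set $\Omega$, and points
$x(\omega,i,v)\in X$ for $\omega\in\Omega$, $i\in[M]$, $v\in\{\pm1\}^N$,
with the following properties.
\begin{enumerate}
\item For every $j$ we have $h_j(x(\omega,i,v))=v_j$, and the argument of
  the sign in \eqref{eqn:base} is nonzero.
\item Fix any $g\in\cG$ and write $\psi_{\omega,i}(v)=g(x(\omega,i,v))$.
  Then all but an $\eta$ fraction of $\omega\in\Omega$ satisfy
\begin{equation}\label{eqn:lift}
\sum_{i\in I}\rel(\psi_{\omega,i})\le R
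\qquad\text{for every $I\subseteq[M]$ with $|I|=K$.}
\end{equation}
\end{enumerate}
\end{lemma}

When \eqref{eqn:lift} holds, fewer than $K$ indices $i$ can have
$\rel(\psi_{\omega,i})>R/K$. So if $M\ge K/\eta$, then for every $g\in\cG$,
\begin{equation}\label{eqn:junta}
\rel(\psi_{\omega,i})\le\lfloor R/K\rfloor
\qquad\text{for all but a $2\eta$ fraction of the pairs $(\omega,i)$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\cG$ of capacity $R$ and $\eta\in(0,1)$. Let $S$ be given by
HardSample, with $M\ge K/\eta$ for (a) and $M=K$ for (b). Every example in
$S$ satisfies
\[
\frac1N\sum_j y\,h_j(x)=\frac1N\sum_j\xi_j\ge2\gamma ~.
\]
Hence, under any reweighting, some $h_j$ has correlation at least
$2\gamma$ with the label. So $S$ is $\gamma$-weakly learnable.

Let $S_0$ be the distribution obtained by always accepting the first draw
of $\xi$. By Hoeffding's inequality, HardSample rejects that draw with
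probability at most $e^{-2N(\gamma'-\gamma)^2}$. Therefore every $g\in\cG$
satisfies
\[
\err_S(g)\ge\err_{S_0}(g)-e^{-2N(\gamma'-\gamma)^2} ~.
\]
Under $S_0$, given $(\omega,i)$, the prediction $\psi_{\omega,i}(y\xi)$ is
a function of $\rel(\psi_{\omega,i})$ conditionally independent votes of
edge $\gamma'$. Thus
\[
\err_{S_0}(g)\ge\E_{\omega,i}\big[B_{\rel(\psi_{\omega,i})}(\gamma')\big] ~.
\]
In case (a), the right-hand side is at least
$B_{\lfloor R/K\rfloor}(\gamma')-2\eta$ by \eqref{eqn:junta}. In case (b),
for each $\omega$ that satisfies \eqref{eqn:lift}, the average of
$\rel(\psi_{\omega,i})$ over $i$ is at most $R/K$. By Jensen's inequality
the right-hand side is then at least $\bar B_{R/K}(\gamma')-\eta$. Since
$\eta$ is arbitrary, (a) and (b) follow.

For (c), the majority votes of $T$ members of $\cH$ form a class of
capacity $Tp$. Let $\Phi_t(m)$ be the probability that
$m+\xi_{t+1}+\cdots+\xi_T<0$, where the $\xi_k$ are independent signs of
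mean $2\gamma$. Put $c_t(m)=\Phi_{t+1}(m-1)-\Phi_{t+1}(m+1)\ge0$. For
$b\in\{\pm1\}$,
\[
\Phi_{t+1}(m+b)-\Phi_t(m)=-\tfrac12\,c_t(m)\,(b-2\gamma) ~.
\]
Given a $\gamma$-weakly learnable $S$ and $h_1,\ldots,h_t$, let
$m_t=y\sum_{k\le t}h_k(x)$. Choose $h_{t+1}$ with correlation at least
$2\gamma$ on $S$ reweighted by $c_t(m_t)$, or arbitrarily if these weights
all vanish. Then $\E_S[\Phi_t(m_t)]$ is non-increasing in $t$. It equals
$B_T(\gamma)$ at $t=0$, and it equals the error of the majority vote at
$t=T$.
\end{proof}

The two sides meet when almost all the parameters of the weak learner
contribute to its rank.

\begin{corollary}\label{cor:exact}
Consider a sequence of base classes \eqref{eqn:base}, of capacity $p$ and
uniform rank $K$, along which $N\to\infty$ and $K/p\to1$. Then for every
$\gamma\in(0,1/2)$ and every real $\lambda\ge1$,
\[
\cE(\cH,\gamma,\lambda p)~\longrightarrow~B_{\lfloor\lambda\rfloor}(\gamma) ~.
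\]
This applies to homogeneous halfspaces in $\reals^p$, and to fully
connected $\tanh$ networks $\phi$ with $N\to\infty$ and $N=o(s)$. If $K$
is only the rank, as in the ReLU example, the same limit holds for odd
integers $\lambda$.
\end{corollary}
\begin{proof}
For the upper bound, apply (c) with the largest odd $T\le\lambda$ and use
$B_T=B_{\lfloor\lambda\rfloor}$. For the lower bound, fix $\gamma'>\gamma$.
Eventually $\lfloor\lambda p/K\rfloor\le\lfloor\lambda\rfloor$, so (a)
gives $\liminf\cE\ge B_{\lfloor\lambda\rfloor}(\gamma')$. Now let
$\gamma'\to\gamma$. For halfspaces take $N=\lfloor\sqrt p\rfloor$. The
last statement follows in the same way from (b), since $\bar B_t$ is
continuous in $t$ and $\bar B_\lambda=B_\lambda$ for odd $\lambda$.
\end{proof}

We also get bounds that need no limit.

\begin{corollary}\label{cor:growth}
Suppose that $\phi$ has rank $K$.
\begin{enumerate}
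\item[(a)] If $\gamma\le1/8$, $N\ge\log(1/\epsilon)/(2\gamma^2)$, and
$\cE(\cH,\gamma,R)\le\epsilon$, then
\[
R~\ge~\frac{K\,\log(1/(8\epsilon))}{32\,\gamma^2} ~.
\]
\item[(b)] If a class of capacity $R$ fits every $\gamma$-weakly learnable
training set with no mistakes, then $R>(1/2-\gamma)NK$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\mu_+$ and $\mu_-$ be the laws of $r$ votes of edge $\gamma'$ under
the two labels. By Cauchy--Schwarz,
\[
B_r(\gamma')=\tfrac12\sum_v\min\{\mu_+(v),\mu_-(v)\}
\ge\tfrac14\Big(\sum_v\sqrt{\mu_+(v)\mu_-(v)}\Big)^2
=\tfrac14(1-4\gamma'^2)^r ~.
\]
The last expression is convex in $r$, so it also bounds $\bar B_r(\gamma')$
from below for all real $r\ge0$. Take $\gamma'=2\gamma$ and use
$1-16\gamma^2\ge e^{-32\gamma^2}$. Theorem~\ref{thm:main}(b) gives
$2\epsilon\ge\frac14e^{-32\gamma^2R/K}$, which is (a).

For (b), run HardSample with $M=K$, take $g$ with no mistakes, and take
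$\omega$ satisfying \eqref{eqn:lift}. Each $\psi_{\omega,i}(v)$ equals the
majority of $v$ whenever $|\sum_jv_j|\ge2\gamma N$. Suppose that
$\psi_{\omega,i}$ depended on at most $(1/2-\gamma)N$ coordinates. Setting
them to $1$ and the rest to $-1$ would force the value $-1$, although the
value at $(1,\ldots,1)$ is $1$. So every term in \eqref{eqn:lift} exceeds
$(1/2-\gamma)N$.
\end{proof}

For halfspaces in $\reals^d$ and fixed $\gamma$, part (b) with
$N=\lfloor d/2\rfloor$ shows that zero error costs $\Omega(d^2)$
parameters. This is tight, since a vote with margin $2\gamma$ can be
sparsified to $O(d/\gamma^2)$ halfspaces \cite{MoranYe16}.

We turn to the proof of Lemma~\ref{lem:lift}. It uses two classical
results.
\begin{itemize}
\item \emph{The dual Ramsey theorem} \cite{GrahamRo71}. For all positive
  integers $k\le k'$ and $c$ there is $U$ with the following property. If
  the partitions of $[U]$ into $k$ nonempty blocks are colored with $c$
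  colors, then there is a partition of $[U]$ into $k'$ nonempty blocks all
  of whose coarsenings with $k$ blocks have the same color.
\item \emph{Erd\H{o}s's box theorem} \cite{Erdos64}. For all positive
  integers $k,q$ and every $\beta\in(0,1)$ there is $L\ge q$ such that
  every subset of $[L]^k$ of density at least $\beta$ contains a product
  of $k$ sets of size $q$.
\end{itemize}

We first build one grid over each input $a_i$. Given real numbers
$z_{ij}(l)$ for $i\in[M]$, $j\in[N]$ and $l\in[2L]$, the $i$th grid
consists of the points
\[
x_i(l_1,\ldots,l_N)=\big(a_i,\,z_{i1}(l_1),\ldots,z_{iN}(l_N)\big) ~.
\]
Let $I\subseteq[M]$ and $n\le2L$. A family
$\sigma=(\sigma_{ij})_{i\in I,j\in[N]}$ of strictly increasing maps
$[n]\to[2L]$ selects a subgrid from each grid in $I$. The \emph{trace} of
$\cG$ on these subgrids is
\[
\Tr(I,\sigma)=\Big\{(i,k)\mapsto
g\big(x_i(\sigma_{i1}(k_1),\ldots,\sigma_{iN}(k_N))\big) ~:~ g\in\cG\Big\}
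~\subseteq~Y^{I\times[n]^N} .
\]

\begin{lemma}[Homogeneous grids]\label{lem:grid}
Let $a_1,\ldots,a_M$ be $K$-independent, let $Y$ be finite, let
$\cG\subseteq Y^X$ be arbitrary, and let $n\le2L$. There are weights
$w_1,\ldots,w_N\in\reals^s$ and numbers $z_{ij}(l)$ such that:
\begin{enumerate}
\item $z_{ij}(l)>\phi(a_i;w_j)$ for $l\le L$, and $z_{ij}(l)<\phi(a_i;w_j)$
  for $l>L$.
\item For every $I\subseteq[M]$ of size $K$, the trace $\Tr(I,\sigma)$ does
  not depend on $\sigma$.
\end{enumerate}
\end{lemma}

The two requirements pull against each other. Every grid has a middle,
marked by the same $N$ networks, yet no $K$ grids may reveal to $\cG$ where
their middles are. The idea is that on any $K$ grids, moving the middles
has the same effect as changing the weights.

\begin{proof}
Throughout, $I$ and $J$ denote $K$-element subsets of $[M]$. Let $w_0$
witness $K$-independence and let $b_i=\nabla_w\phi(a_i;w_0)$. For each $J$
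and $i\in J$, choose $e_{J,i}\in\reals^s$ with
\begin{equation}\label{eqn:dual}
\inner{b_{i'},e_{J,i}}=1[i'=i]\qquad\text{for all } i'\in J ~.
\end{equation}
Let $\mathcal D$ be the set of triples $(J,i,j)$ with $i\in J$ and
$j\in[N]$, in some fixed order. We work with partitions of $[U]$, and
always list their blocks in the order of their least elements. To a block
$V$ we attach the number $\tau(V)=\delta\sum_{u\in V}4^{-u}$. The integer
$U$ and the scale $\delta>0$ are chosen below.

Call a partition $Q$ \emph{fine} if it has $1+|\mathcal D|+MN(2L+1)$
blocks. We name its blocks, in order, as follows. First comes $Q_0$. Next
come the blocks $Q_{J,i,j}$ for $(J,i,j)\in\mathcal D$. Last, for each
$(i,j)\in[M]\times[N]$ in lexicographic order, come
\[
Q_{ij}(1),\ldots,Q_{ij}(L),~Q_{ij}(*),~Q_{ij}(L+1),\ldots,Q_{ij}(2L) ~.
\]
Call a partition $P$ \emph{coarse} if it has $1+|\mathcal D|+KNn$ blocks.
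Its first blocks are named $P_0$ and $P_{J,i,j}$ in the same way. Once a
set $I$ is specified, the remaining ones are named $P_{ij}(k)$ for
$(i,j,k)\in I\times[N]\times[n]$, in lexicographic order. For a partition
$P$ of either kind, put
\[
\theta_j(P)=\sum_J\sum_{i\in J}\tau(P_{J,i,j})\,e_{J,i} ~.
\]
Note that $\|\theta_j(P)\|\le\kappa\delta$, where
$\kappa=\max_{J,i}\|e_{J,i}\|$.

For a coarse $P$, a set $I$, and $(i,j,k)\in I\times[N]\times[n]$, define
\[
\zeta^{I,P}_{ij}(k)=\phi(a_i;w_0)-\inner{b_i,\theta_j(P)}+\tau(P_{ij}(k)) ~.
\]
The color of $P$ is the list, over all $I$, of the sets
\[
\Big\{(i,k)\mapsto g\big(a_i,\zeta^{I,P}_{i1}(k_1),\ldots,
\zeta^{I,P}_{iN}(k_N)\big) ~:~ g\in\cG\Big\}~\subseteq~Y^{I\times[n]^N} .
\]
The number of possible colors depends on neither $U$ nor $\delta$, so we
may make our choices in the following order. First, take $U$ from the dual
Ramsey theorem. Second, using differentiability, take $\delta$ so small
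that for all $i$,
\begin{equation}\label{eqn:taylor}
\big|\phi(a_i;w_0-\theta)-\phi(a_i;w_0)+\inner{b_i,\theta}\big|<\delta\,4^{-U}
\qquad\text{whenever }\|\theta\|\le\kappa\delta ~.
\end{equation}
Third, with the coloring now fixed, take a fine partition $Q$ all of whose
coarse coarsenings have the same color. Define
\[
w_j=w_0-\theta_j(Q) ~,\qquad
z_{ij}(l)=\phi(a_i;w_0)-\inner{b_i,\theta_j(Q)}-\tau(Q_{ij}(*))+\tau(Q_{ij}(l)) ~.
\]

To prove the first property, suppose that a block $V$ with least element
$u$ precedes a block $V'$. Then $u<U$, $\tau(V)\ge\delta4^{-u}$ and
$\tau(V')\le\delta4^{-u}/3$, so $\tau(V)-\tau(V')>\delta4^{-U}$. By
\eqref{eqn:taylor}, the number $z_{ij}(l)-\phi(a_i;w_j)$ is within
$\delta4^{-U}$ of $\tau(Q_{ij}(l))-\tau(Q_{ij}(*))$. It is therefore
positive for $l\le L$ and negative for $l>L$.

To prove the second property, fix $I$ and $\sigma$, and coarsen $Q$ as
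follows. For $i\in I$ and $j\in[N]$, merge $Q_{ij}(*)$ into $Q_{I,i,j}$.
Keep the other blocks indexed by $\mathcal D$, and keep the blocks
$Q_{ij}(\sigma_{ij}(k))$ for $(i,j,k)\in I\times[N]\times[n]$. Merge
everything else into $Q_0$. The result $P$ is coarse. Each merge attaches
a later block to an earlier one, so the surviving blocks keep their order,
and $P_{ij}(k)=Q_{ij}(\sigma_{ij}(k))$. Since $\tau$ is additive,
\[
\theta_j(P)=\theta_j(Q)+\sum_{i'\in I}\tau(Q_{i'j}(*))\,e_{I,i'} ~.
\]
By \eqref{eqn:dual}, for $i\in I$ we get
$\inner{b_i,\theta_j(P)}=\inner{b_i,\theta_j(Q)}+\tau(Q_{ij}(*))$, and hence
\[
\zeta^{I,P}_{ij}(k)=z_{ij}(\sigma_{ij}(k)) ~.
\]
So $\Tr(I,\sigma)$ is the entry indexed by $I$ in the color of $P$. By the
choice of $Q$, it does not depend on $\sigma$.
\end{proof}

On homogeneous grids, a classifier that reacts to the middle of a
coordinate can be replaced by one that reacts at any other position. Each
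such coordinate therefore costs one parameter.

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $C$ be the constant in the capacity bound for $\cG$. Choose $q\ge1$ so
large that
\begin{equation}\label{eqn:q}
q^t>C(tq)^R\qquad\text{for every integer $t$ with } R<t\le KN ~.
\end{equation}
Let $\beta=\eta\,|Y|^{-M2^N}$. Take $L$ from the box theorem, for dimension
$2MN$, side $q+1$ and density $\beta$. Apply Lemma~\ref{lem:grid} with
$n=q+2$, and put $h_j(a,z)=\sign(z_j-\phi(a;w_j))$. An element
$\omega\in\Omega$ is a choice, for every $(i,j)\in[M]\times[N]$, of indices
$\omega^{+}_{ij}\in\{1,\ldots,L\}$ and $\omega^{-}_{ij}\in\{L+1,\ldots,2L\}$.
Define
\[
x(\omega,i,v)=x_i\big(\omega^{v_1}_{i1},\ldots,\omega^{v_N}_{iN}\big) ~.
\]
The first claim follows from the first property in Lemma~\ref{lem:grid}.

Fix $g\in\cG$. As $\omega$ varies, the tuple $(\psi_{\omega,i})_{i\in[M]}$
takes at most $|Y|^{M2^N}$ values. The values taken on less than a $\beta$
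fraction of $\Omega$ together account for at most an $\eta$ fraction. It
suffices to prove \eqref{eqn:lift} for any other value
$(\psi_i)_{i\in[M]}$. By the box theorem, the set of $\omega$ giving this
value contains a product of sets $\Lambda^{+}_{ij}\subseteq\{1,\ldots,L\}$
and $\Lambda^{-}_{ij}\subseteq\{L+1,\ldots,2L\}$, each of size $q+1$. Hence
\begin{equation}\label{eqn:box}
g(x_i(l_1,\ldots,l_N))=\psi_i(v)
\qquad\text{whenever $l_j\in\Lambda^{v_j}_{ij}$ for all $j$.}
\end{equation}

Fix $I$ of size $K$. For $c\in[q+1]^{I\times[N]}$, define a function on
$I\times[q+2]^N$ by
\[
\Psi_c(i,k)=\psi_i(v) ~,\qquad\text{where $v_j=1$ if and only if }k_j\le c_{ij} ~.
\]
Choose $\sigma_{ij}$ to map $1,\ldots,c_{ij}$ into $\Lambda^{+}_{ij}$ and
the rest of $[q+2]$ into $\Lambda^{-}_{ij}$. By \eqref{eqn:box},
$\Psi_c\in\Tr(I,\sigma)$. The trace does not depend on $\sigma$, so
\emph{all} the functions $\Psi_c$ are realized by members of $\cG$ on one
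fixed family of subgrids.

Let $t=\sum_{i\in I}\rel(\psi_i)$, and assume $t\ge1$. Consider one of the
$t$ pairs $(i,j)$ for which $\psi_i$ depends on coordinate $j$, and fix $v$
at which flipping $v_j$ changes $\psi_i$. Take the $q$ arguments $(i,k)$ in
which $k_j\in\{2,\ldots,q+1\}$, while for $j'\ne j$ we set $k_{j'}=1$ if
$v_{j'}=1$ and $k_{j'}=q+2$ otherwise. On these arguments the votes other
than the $j$th agree with $v$, whatever $c$ is. The $j$th vote equals $1$
on exactly $c_{ij}-1$ of them. So the values of $\Psi_c$ on these $q$
arguments determine $c_{ij}$.

Doing this for all $t$ pairs, we find at most $tq$ points on which $\cG$
has at least $(q+1)^t$ restrictions. By \eqref{eqn:q}, we must have
$t\le R$.
\end{proof}

Theorem~\ref{thm:main} assumes only weak learnability. The analysis of
SelfieBoost also assumes that a small network $f^*$ fits the data, and we
now show that this does not remove the need to grow. SelfieBoost
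\cite{SelfieBoost} weights the examples by
$D(x,y)\propto S(x,y)\,e^{-yf(x)}$, where $f$ is the current network. It
\emph{accepts} a step from $f$ to $g$ if $|g-f|\le1$ on all examples and
\begin{equation}\label{eqn:accept}
\E_D\left[y\,(f(x)-g(x))+\tfrac12(g(x)-f(x))^2\right]<-\rho ~.
\end{equation}
Below, halfspaces are $\pm1$-valued, so a product of halfspaces is their
parity.

\begin{theorem}\label{thm:stuck}
Let $k_1,k_2\ge1$, $N=k_1+k_2<d$, and $\rho\in(0,1/4)$. Let $\cF$ be a
class of real-valued functions on $\reals^d$ of capacity $R<N(d-N)$. There
are a training set $S$, a product $h$ of $k_1$ halfspaces, and a product
$f^*$ of $k_2$ halfspaces, such that:
\begin{enumerate}
\item $yf^*(x)=1$ for every example in $S$.
\item The steps from $0$ to $h$ and from $h$ to $2h$ are accepted, and
  $\err_S(2h)>1/60$.
\item No step from $2h$ to a member of $\cF$ is accepted.
\end{enumerate}
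\end{theorem}
\begin{proof}
Let $\eta<\rho/3$ be the reciprocal of a positive integer. For $g\in\cF$,
let $\hat g$ be $g$ clipped to $[-3,3]$ and rounded down to a multiple of
$\eta$. Each value $\hat g(x)$ is determined by a fixed finite list of
threshold tests on $g(x)$, so these functions form a finite-valued class of
capacity $R$. Apply Lemma~\ref{lem:lift} to this class, with halfspaces as
the base class, $K=d-N$, and $M\ge K/\eta$. Put
\[
h=\prod_{j\le k_1}h_j ~,\qquad f^*=\prod_{j>k_1}h_j ~.
\]
Give the point $x=x(\omega,i,v)$ the label $y=f^*(x)$ and a weight
proportional to $e^{2yh(x)}$. The first claim holds by definition.

At the network $f=c\,h$, the weights $D$ are proportional to
$e^{(2-c)yh(x)}$. Since $yh(x)=\prod_jv_j$ is balanced on each cube,
$\E_D[yh]=\tanh(2-c)$. For $c\in\{0,1\}$ and $g=(c+1)h$, the left-hand
side of \eqref{eqn:accept} is thus at most $\frac12-\tanh1<-\frac14$. Also
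$\err_S(2h)=1/(1+e^4)>1/60$. This proves the second claim.

At $f=2h$ the weights $D$ are uniform over $(\omega,i,v)$. Let $g\in\cF$
satisfy $|g-2h|\le1$ on all examples. On the examples, $\hat g$ then has
the sign of $h$ and is within $\eta$ of $g$. Hence every function
$\psi_{\omega,i}(v)=\hat g(x(\omega,i,v))$ depends on all of
$v_1,\ldots,v_{k_1}$. But $\lfloor R/K\rfloor\le N-1$, so by
\eqref{eqn:junta}, on all but a $2\eta$ fraction of the cubes it ignores
some $v_j$ with $j>k_1$. Flipping this $v_j$ flips $y$ and changes neither
$\hat g$ nor $h$. The average of $y(g-2h)$ over such a cube is therefore at
most $\eta$. Over any other cube it is at most $1$. So
$\E_D[y(g-2h)]\le3\eta<\rho$, and \eqref{eqn:accept} fails.
\end{proof}

On a finite set that avoids the hyperplanes, a product of $k$ halfspaces is
computed exactly by a ReLU network with hidden widths $k$, $2k$ and $k+1$.
The first layer computes the linear forms, shifted to be positive. The
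second clips them to $\pm1$, and the third computes the product as a
piecewise linear function of the sum. This network has $kd+O(k^2)$
parameters.

So for fixed $k_1,k_2$ and $d\to\infty$, Theorem~\ref{thm:stuck} says that
guaranteeing one more step requires $1-o(1)$ times the \emph{sum} of the
sizes of the current network and the target. The growth in Lemma~1 of
\cite{SelfieBoost} is therefore asymptotically optimal. Now take $k_2=1$,
and let $\cF$ be the architecture just described with $k=k_1$. For large
$d$ its capacity is below $N(d-N)$. The data are linearly separable and the
network is $k_1$ times larger than necessary, yet after two accepted steps
there is no third. The two steps are not the best available ones, but the
algorithm accepts them, and no amount of further optimization repairs the
situation.

Our last theorem concerns finite precision, where the natural measure of
size is the number of bits. Let $\cH_d$ be the class of parities on
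$\bF_2^d$. These are single neurons with $d$ binary weights and activation
$t\mapsto\cos(\pi t)$. Define $\cE_{\rm bits}(\cH_d,\gamma,R)$ like $\cE$,
but with $\cG$ ranging over classes of at most $2^R$ functions.

\begin{theorem}\label{thm:bits}
For every $\gamma\in(0,1/2)$ and every real $\lambda\ge1$,
\[
\lim_{d\to\infty}\cE_{\rm bits}(\cH_d,\gamma,\lambda d)
=B_{\lfloor\lambda\rfloor}(\gamma) ~.
\]
\end{theorem}
\begin{proof}
There are at most $2^{Td}$ majority votes of $T$ parities, so the upper
bound follows as in Theorem~\ref{thm:main}(c). For the lower bound, let
$r=\lfloor\lambda\rfloor$, fix $N$, $\eta>0$ and $\gamma'\in(\gamma,1/2)$,
and put $K=d-N$. Let $|\cG|\le2^{\lambda d}$. Write inputs as
$(a,z)\in\bF_2^K\times\bF_2^N$. For a matrix $W\in\bF_2^{N\times K}$, let
$h_j(a,z)=(-1)^{z_j+(Wa)_j}$. For $v\in\{\pm1\}^N$, let
$x(a,v)=(a,Wa+\bar v)$, where $v_j=(-1)^{\bar v_j}$. Then
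$h_j(x(a,v))=v_j$. Define $S$ and $S_0$ as before, using the point
$x(a,y\xi)$ with $a$ uniform. Again $S$ is $\gamma$-weakly learnable.

Write $v^u=\prod_{j:u_j=1}v_j$ for $u\in\bF_2^N$. In terms of the Fourier
coefficients $\tilde g$ of $g\in\cG$,
\[
\psi_g(v):=\E_a[g(x(a,v))]=\sum_{u\in\bF_2^N}\tilde g(W^\top u,u)\,v^u ~.
\]
Call $u$ \emph{heavy} for $g$ if $|\tilde g(W^\top u,u)|\ge\eta2^{-N}$. By
Parseval's identity, $g$ has at most $4^N/\eta^2$ coefficients of this
magnitude. If $W$ is uniform and $u_1,\ldots,u_{r+1}$ are linearly
independent, then the vectors $W^\top u_k$ are independent and uniform. So
the probability that some $g\in\cG$ has $r+1$ linearly independent heavy
vectors is at most
\[
2^{\lambda d}\left(2^N\cdot4^N\eta^{-2}\,2^{-K}\right)^{r+1} .
\]
Since $r+1>\lambda$, this is less than $1$ for large $d$. Fix $W$ for which
the event does not occur.

For $g\in\cG$, the heavy vectors span a space $V$ of dimension at most $r$.
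Let $\psi'$ be the part of the expansion of $\psi_g$ with $u\in V$. Then
$|\psi_g-\psi'|\le\eta$. Also $|\psi'|\le1$, because $\psi'$ is the
conditional expectation of $\psi_g$ given $(v^u)_{u\in V}$ under uniform
$v$. Take a basis of $V$ in reduced echelon form, and condition on the
variables $\xi_j$ at the non-pivot coordinates. For a basis vector $u$ with
pivot $j$, the parity $(y\xi)^u$ is now a known sign times either $y\xi_j$
or $\xi_j$. So under $S_0$, the value $\psi'(y\xi)$ is a function of at
most $r$ votes and of independent noise, which gives
$\E[y\,\psi'(y\xi)]\le1-2B_r(\gamma')$. Hence
\[
\err_S(g)\ge\tfrac12\big(1-\E[y\,\psi_g(y\xi)]\big)-e^{-2N(\gamma'-\gamma)^2}
\ge B_r(\gamma')-\eta-e^{-2N(\gamma'-\gamma)^2} ~,
\]
where the expectations are under $S_0$. Let $d\to\infty$, then $\eta\to0$
and $N\to\infty$, and finally $\gamma'\to\gamma$.
\end{proof}

\paragraph{Remark:} All of these bounds are worst-case statements, and the
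hard training set depends on the class $\cG$. In Theorem~\ref{thm:main} it
need not be large: by uniform convergence, a random subsample of size
$O(\mathrm{VC}(\cG)/\eta^2)$ preserves the lower bound up to $\eta$, and it
remains weakly learnable. However, the examples in Theorems~\ref{thm:main}
and~\ref{thm:stuck} have the very high precision that comes with a Ramsey
argument. Some precision is necessary. If the inputs and weights of $T$
halfspaces are small integers, their weight vectors can be stored in the
digits of a single one, and all $T$ inner products can be read from one
product. Such packing saves parameters but not bits, which is the cost
measured in Theorem~\ref{thm:bits}. We do not know the least precision at
which Corollary~\ref{cor:exact} holds against ReLU networks.

\end{document}
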